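# Steepest Descent with Any Safeguarded Line Search Is Not Polynomial on Quadratic and Exponential Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a smooth strongly convex function. Along the steepest descent with curvature system of Alvarez and Cabot, the gradient norm decays like $e^{-t}$, whatever the conditioning of $\Phi$. We ask whether some line search can keep enough of this property to make the iteration

$$\text{(SDA)}\quad x^{k+1}=x^k-\lambda_k\nabla\Phi(x^k),\qquad \lambda_k\ge 0,$$

a polynomial method. The answer is negative.

For every large $n$, we construct a feasible system of $O(n^3)$ linear inequalities in $O(n^3)$ variables, with rational data of $O(n^2)$ bits, whose penalty function has the following property. After $2^n$ steps from the origin, the objective gap and the gradient norm are still at least $1-2^{-n}$ times their initial values. This holds for *every* choice of stepsizes that keeps the gap below $2^n$ times its initial value, even a choice made with complete knowledge of the problem. All descent line searches and the standard nonmonotone ones obey this safeguard.

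We give such a system for the quadratic penalty and for the inverse barrier, where the parameter may change at every step, and for the exponential and logistic penalties at a fixed parameter. The logarithmic barrier is not covered. The same lower bound holds for a smooth strongly convex function of $O(n)$ variables with condition number $2^{O(n)}$. On the quadratic penalty instance, two steps that violate the safeguard reduce the gap by a factor $2^{6n}$.

**Key Words.** Steepest descent, line search, lower bounds, penalty methods, linear programming.

## 1. Introduction

Let $\Phi:\mathbb R^N\to\mathbb R$ be smooth and bounded from below, with positive-definite Hessian. Alvarez and Cabot (Ref. 1) studied the system

$$\text{(SDC)}\quad \dot x+\frac{|\nabla\Phi(x)|^2}{\langle\nabla^2\Phi(x)\nabla\Phi(x),\nabla\Phi(x)\rangle}\,\nabla\Phi(x)=0$$

and proved that

$$|\nabla\Phi(x(t))|=e^{-t}|\nabla\Phi(x(0))|.\tag{1}$$

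Thus, in continuous time, a scalar stepsize gives the gradient norm the same decay as the Newton flow. On this basis, they proposed gradient directions as a cheaper substitute for Newton directions in barrier and penalty methods for linear programming.

The natural discrete counterpart of (1) would be a bound on the number of steps of (SDA) that is polynomial in the size of the problem. For linear *equations*, such a bound exists: a convex quadratic function can be minimized in $N$ gradient steps, none of which increases it (Section 2.1). The slowness of the classical method on quadratics is therefore the fault of the stepsize rule, and one may hope that a good enough line search would also handle linear *inequalities*.

We prove that no line search does. Theorem 4.1 gives explicit penalty functions, of size polynomial in $n$, on which $2^n$ gradient steps make almost no progress. The only requirement on the stepsizes is that they be nonnegative and never multiply the initial objective gap by more than $2^n$. For the exponential penalty instance, (SDC) halves the gradient norm in time $\log 2$, while every discretization by gradient steps that obeys this safeguard needs more than $2^n$ steps to do so.

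What distinguishes this result from earlier lower bounds is that one small instance defeats all such stepsize sequences at once. The earlier bounds are of three kinds.

(a) *Bounds for a particular rule.* The exact line search is slow already on quadratics (Refs. 2–3), and the relaxation method for linear inequalities is not polynomial (Refs. 4–5).

(b) *Bounds for schedules fixed in advance.* Following Ma and Chen (Ref. 6), Jeong and Hong (Ref. 7) proved that the silver schedule of Altschuler and Parrilo (Ref. 8) has the optimal order among such schedules. The hard function depends on the schedule, and adaptive rules do better (Ref. 9). Under additional growth conditions, the gain from adaptive stepsizes can be exponential (Ref. 10).

(c) *Bounds for all first-order methods* (Ref. 11). Their quadratic examples apply to all stepsizes, but only while the number of steps is smaller than the dimension.

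Our theorem plays for line searches the role that the Klee–Minty example (Ref. 12) plays for the simplex method. The closest earlier work known to us is that of Jarre (Ref. 13). He showed that every piecewise linear descent path for Nesterov's Chebyshev–Rosenbrock function needs exponentially many segments. That function is not convex, and the argument has no convex version, since the segment to a minimizer of a convex function is always a descent path. We borrow from that example the idea of a chain of variables in which each one doubles the frequency of the previous one. The use of a one-sided convex term to punish a long step appears, for schedules fixed in advance, in Ref. 14.

The mechanism is as follows. One variable, the clock, carries almost all of the objective gap and must travel a long way. It drives an oscillating signal. Several very light variables follow the signal, and each is limited on one side by a steep wall. At every moment, one of them is close to its wall and moving toward it, so the next step must be short. A line search can exploit a contact with a wall to throw that variable far away. However, the other variables then keep the steps short until the effect of the throw has died out.

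Section 3 establishes this mechanism and applies it to smooth strongly convex functions. Section 4 realizes it with polynomially many linear inequalities.

## 2. Preliminaries

**2.1. Safeguarded Gradient Sequences.** Let $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex, differentiable on its open domain, and assume that it has a minimizer. Write

$$\operatorname{gap}(x)=\Phi(x)-\min\Phi .$$

A *gradient sequence* is a finite sequence $x^0,\dots,x^k$ satisfying (SDA), in exact arithmetic, for some real numbers $\lambda_j\ge0$.

**Definition 2.1.** Let $x^0$ be a point of the domain that is not a minimizer. The pair $(\Phi,x^0)$ is *$n$-hard* if every gradient sequence $x^0,\dots,x^k$ with $k\le 2^n$ and

$$\operatorname{gap}(x^j)\le 2^n\operatorname{gap}(x^0),\qquad j=0,\dots,k,\tag{2}$$

satisfies

$$\operatorname{gap}(x^k)\ge(1-2^{-n})\operatorname{gap}(x^0),\qquad |\nabla\Phi(x^k)|\ge(1-2^{-n})|\nabla\Phi(x^0)|.\tag{3}$$

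The safeguard (2) holds whenever $\Phi(x^j)\le\Phi(x^0)$. Hence it covers the exact, Armijo and Wolfe searches, the nonmonotone searches of Refs. 15–16, and the globalized Barzilai–Borwein method (Ref. 17). Hardness is preserved if we translate the variable, add a constant to $\Phi$, or multiply $\Phi$ by a positive constant.

For comparison, let $\Phi$ be quadratic, and let $\mu_1>\dots>\mu_r$ be the distinct positive eigenvalues of its Hessian. Take the steps $1/\mu_1,\dots,1/\mu_r$ in this order. Each one annihilates one spectral component of the gradient and shrinks the remaining ones. So the values decrease, and a minimizer is reached in $r\le N$ steps.

**2.2. Penalty and Barrier Functions.** With the linear program $\min\{c^Tx:Ax\le b\}$, one associates the functions

$$\Phi_\epsilon(x)=c^Tx+\epsilon\sum_j\theta\big((A_j^Tx-b_j)/\epsilon\big),\qquad\epsilon>0.\tag{4}$$

Writing $s_+=\max\{s,0\}$, we consider four choices of $\theta$:

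- the quadratic penalty, $\theta(s)=s_+^2/2$;
- the exponential penalty, $\theta(s)=\exp s$ (Ref. 18 and Ref. 1, Example 4.3);
- the logistic penalty, $\theta(s)=\log(1+\exp s)$;
- the inverse barrier, $\theta(s)=-1/s$ for $s<0$, and $+\infty$ otherwise.

Throughout, $n$ is a sufficiently large integer, and the constants in $O(\cdot)$ are absolute.

## 3. Forcing Short Steps

**3.1. Walls.** Let $E=\{(\pm1,0),(0,\pm1)\}$. A Lipschitz map $p:\mathbb R\to[-1,1]^2$ is called a *$\nu$-wave* if, for every interval $J$ of length $1/(4\nu)$, there exists $e\in E$ such that

$$\langle e,\dot p\rangle\ge\nu/2\qquad\text{a.e. on }J.$$

We use two examples:

$$p(\tau)=(\cos\nu\tau,\sin\nu\tau)\qquad\text{and}\qquad p(\tau)=(\Lambda(\nu\tau),\Lambda(\nu\tau+1)).\tag{5}$$

Here, $\Lambda$ is the 4-periodic function with $\Lambda(s)=1-|s|$ on $[-2,2]$. In the variable $\nu\tau$, the intervals on which the required inequality holds for some fixed $e$ cover the line. Consecutive ones overlap by $\pi/6$ in the first example and by $1$ in the second. Both overlaps exceed $1/4$, so both maps are $\nu$-waves.

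Fix a $\nu$-wave $p$ and positive parameters such that

$$\beta\le1,\quad \nu\le\frac{\beta}{40},\quad \Delta=\frac{\nu}{16},\quad \eta\le\frac{\beta\Delta}{4},\quad (D+4)\exp\Big(-\frac{\beta}{10\nu}\Big)\le\frac\Delta4.\tag{6}$$

Let $I=E\times(\Delta\mathbb Z\cap[-3,3])$, and write its elements as $i=(e_i,h_i)$. For each $i$, a real variable $y_i$ will follow the component $e_i$ of the signal and will meet a wall at height $h_i$. Its initial value is

$$y_i^0=\min\{\langle e_i,p(0)\rangle-\nu/(2\beta),\ h_i\}.\tag{7}$$

In the next lemma, $r_i^j$ stands for the force of the wall. No upper bound is imposed on it when $y_i^j>h_i$.

**Lemma 3.1.** Let $k\ge0$, $\lambda_0,\dots,\lambda_{k-1}\in[0,1]$ and $\lambda_k\ge0$. Set $\tau_j=\lambda_0+\dots+\lambda_{j-1}$. Assume (6)–(7), and suppose that, for all $i\in I$ and $0\le j\le k$,

$$y_i^{j+1}=y_i^j-\lambda_j\big[\beta(y_i^j-\langle e_i,s^j\rangle)+r_i^j\big],$$

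where:

(i) $s^j\in\mathbb R^2$ satisfies $|s^j-p(\tau_j)|\le\nu/(16\beta)$;

(ii) $r_i^j\ge-\eta$, and $r_i^j\le\eta$ whenever $y_i^j\le h_i$;

(iii) $y_i^j\ge-D$.

If $y_i^{k+1}\le h_i+\Delta$ for all $i\in I$, then $\lambda_k\le1$.

**Proof.** Choose $e\in E$ for the interval $J=[\tau_k-1/(4\nu),\tau_k]$, and set $q=\langle e,p\rangle$. Define the motion without a wall by

$$Y^0=q(0)-\nu/(2\beta),\qquad V^j=\beta(\langle e,s^j\rangle-Y^j),\qquad Y^{j+1}=Y^j+\lambda_jV^j.$$

For $j<k$, the number $Y^{j+1}$ is a convex combination of $Y^j$ and $\langle e,s^j\rangle$. Hence $|Y^j|\le2$ for $j\le k$.

*Step 1: The free motion is rising.* Put

$$\ell^j=\beta(q(\tau_j)-Y^j)-7\nu/16.$$

Then $|\ell^j|\le4$, and (i) gives

$$\ell^j+3\nu/8\le V^j\le\ell^j+\nu/2.\tag{8}$$

If $j<k$ and $\tau_j\in J$, then $q(\tau_{j+1})-q(\tau_j)\ge\lambda_j\nu/2$. Together with (8), this yields

$$\ell^{j+1}\ge(1-\beta\lambda_j)\ell^j.\tag{9}$$

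We distinguish two cases.

Case $\tau_k\le1/(4\nu)$. Set $j_1=0$. Since $\ell^0=\nu/16$, we have $\ell^j\ge0$ for all $j\le k$.

Case $\tau_k>1/(4\nu)$. Let $j_0$ be the first index with $\tau_j\ge\tau_k-1/(4\nu)$, and let $j_1$ be the first index with $\tau_j\ge\tau_k-1/(8\nu)$. The earlier steps are at most $1$, so

$$\min\{\tau_{j_1}-\tau_{j_0},\ \tau_k-\tau_{j_1}\}\ge\frac1{8\nu}-1\ge\frac1{10\nu}.\tag{10}$$

Iterating (9) from $j_0$ and using (6), we get $\ell^j\ge-4\exp(-\beta/(10\nu))\ge-\Delta/4$ for $j_1\le j\le k$.

In both cases, (8) gives

$$V^j\ge\nu/3\quad\text{and hence}\quad Y^j\le Y^k,\qquad j_1\le j\le k.\tag{11}$$

*Step 2: One variable has forgotten its contacts with the wall.* Choose $i=(e,h)\in I$ with

$$Y^k+\Delta\le h<Y^k+2\Delta,$$

and put $d^j=Y^j-y_i^j$. Then

$$d^0\ge0,\qquad d^{j+1}=(1-\beta\lambda_j)d^j+\lambda_jr_i^j.$$

By (ii) and induction, $d^j\ge-\eta/\beta\ge-\Delta/4$ for $j\le k$. Hence, by (11),

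$$y_i^j\le Y^k+\Delta/4\le h,\qquad j_1\le j\le k.$$

So $r_i^j\le\eta$ for these indices, and

$$d^k\le(d^{j_1})_+\exp(-\beta(\tau_k-\tau_{j_1}))+\eta/\beta.$$

In the first case, $h\ge Y^0$, so $d^{j_1}=d^0=0$. In the second, $d^{j_1}\le D+2$ by (iii), and we apply (10) and (6). Either way, $d^k\le\Delta/2$.

*Step 3: That variable blocks the step.* We have

$$y_i^{k+1}=Y^k-d^k+\lambda_k(V^k+\beta d^k-r_i^k),$$

where

$$V^k+\beta d^k-r_i^k\ge\nu/3-2\eta\ge\nu/4.$$

Therefore,

$$Y^k-\Delta/2+\lambda_k\nu/4\le h+\Delta<Y^k+3\Delta,$$

which gives $\lambda_k<14\Delta/\nu<1$. $\square$

**3.2. A Criterion for Hardness.** From now on, we set

$$T=2^{6n},\qquad L=2^{7n},\qquad K=2^{8n},\qquad\eta=2^{-3n}.$$

Let $\Phi$ be as in Section 2.1. Suppose that the Euclidean coordinates of $x$ include a clock $t$ and the numbers $\sqrt w\,y_i$, $i\in I$, where $w>0$ is a weight. A gradient step of size $\lambda$ then changes $y_i$ by $-\lambda w^{-1}\partial\Phi/\partial y_i$. Given a signal $s(x)\in\mathbb R^2$, define $r_i(x)$ by

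$$w^{-1}\partial\Phi/\partial y_i=\beta(y_i-\langle e_i,s(x)\rangle)+r_i(x).$$

Let $S=\{\Phi\le L\}$. A gradient sequence from $x^0$ is called *short* if it lies in $S$ and has at most $2^n$ steps, each of size at most $1$.

**Proposition 3.1.** Assume (6) and the following conditions.

(H1) At $x^0$, we have $t=0$ and (7). Moreover,
$$|\min\Phi|\le1,\qquad\Phi(x^0)\le T/2+1,\qquad|\nabla\Phi(x^0)|\le1+2\eta.$$

(H2) On $S$, we have $\Phi\ge(T-t)^2/(2T)-1$ and $y_i\le h_i+\Delta$ for all $i$.

(H3) Let $x$ be the last point of a short sequence, and let $\tau$ be the sum of its stepsizes. Then
$$|\partial_t\Phi(x)+1|\le\eta,\qquad|s(x)-p(\tau)|\le\nu/(16\beta).$$
Moreover, for all $i$, we have $y_i\ge-D$ and $r_i(x)\ge-\eta$, and $r_i(x)\le\eta$ whenever $y_i\le h_i$.

Then $(\Phi,x^0)$ is $n$-hard.

**Proof.** By (H1)–(H2), $x^0$ is not a minimizer. Let $x^0,\dots,x^k$ be a gradient sequence satisfying (2), with $k\le2^n$. By (H1),

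$$\Phi(x^j)\le1+2^n(T/2+2)\le L,$$

so the sequence lies in $S$. If $j<k$ and $x^0,\dots,x^j$ is short, then (H2), (H3) and Lemma 3.1 give $\lambda_j\le1$. By induction, the whole sequence is short.

By (H3), the clock at $x^k$ is at most $2^{n+1}$. Hence,

$$\operatorname{gap}(x^k)\ge T/2-2^{n+1}-2,\qquad|\nabla\Phi(x^k)|\ge1-\eta.$$

Since $\operatorname{gap}(x^0)\le T/2+2$ and $|\nabla\Phi(x^0)|\le1+2\eta$, we obtain (3). $\square$

**Remark 3.1.** We shall verify (H3) by induction on the length of the short sequence. The estimate for $\partial_t\Phi$ at the earlier points gives $|t-\tau|\le\eta\tau$ at the last point. We may therefore assume there that

$$0\le\tau\le2^n,\qquad0\le t\le2^{n+1},\qquad|t-\tau|\le2^{-2n}.\tag{12}$$

**3.3. Smooth Strongly Convex Functions.** If the wave may be written directly into the objective function, a number of variables linear in $n$ suffices.

**Theorem 3.1.** For every large $n$, there exists an $n$-hard pair $(\Phi,x^0)$ such that $\Phi\in\mathscr C^\infty(\mathbb R^N)$, $N=O(n)$, and all eigenvalues of $\nabla^2\Phi(x)$ lie in $[2^{-6n-1},2^{38n+1}]$ for every $x$.

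**Proof.** Take

$$\beta=1,\quad\nu=1/(200n),\quad w=2^{-30n},\quad D=2^{19n},\quad R=2^{21n}.$$

Then (6) holds and $|I|=O(n)$. Let $p$ be the first wave in (5). Choose $W\in\mathscr C^\infty(\mathbb R)$ with $W=0$ on $(-\infty,0]$, $0\le W''\le K$ everywhere, and $W''=K$ on $[\Delta/2,+\infty)$. For $x=(t,\sqrt w\,y)$, define

$$\Phi(x)=\frac{(T-t)^2}{2T}+\sum_{i\in I}\Big[\frac w2y_i^2-wR\sin(y_i/R)\langle e_i,p(t)\rangle+W(y_i-h_i)\Big].$$

Let $x^0$ be given by $t=0$ and (7), and let $s(x)=p(t)$.

In the variable $x$, the Hessian of the sum of the sine terms has norm at most

$$wR|I|+\sqrt{w|I|}+1/R\le1/(2T).$$

The Hessian of the other terms is diagonal, with entries in $[1/T,\,1+K/w]$. This proves the eigenvalue bounds.

The first two terms of each bracket have sum at least $w(y_i^2/2-|y_i|)\ge-w/2$. Hence $\Phi\ge(T-t)^2/(2T)-1$. On $S$, we also get

$$w(y_i^2/2-|y_i|)\le L+1,\qquad W(y_i-h_i)\le L+1.$$

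The first inequality gives $|y_i|\le D$. The second gives $y_i\le h_i+\Delta$, since $W(\Delta)\ge K\Delta^2/8>L+1$. Thus (H2) holds.

At $x^0$, and at the point obtained from it by setting $t=T$, the wall terms and their derivatives vanish and $|y_i|\le3$. Evaluating $\Phi$ at these two points and $\nabla\Phi$ at $x^0$ gives (H1).

Finally, consider a point of $S$ satisfying (12). There,

$$|\partial_t\Phi+1|\le t/T+w|I|D\le\eta,\qquad|p(t)-p(\tau)|\le\nu/16.$$

Moreover,

$$r_i=(1-\cos(y_i/R))\langle e_i,p(t)\rangle+W'(y_i-h_i)/w.$$

The first term has modulus at most $D^2/(2R^2)\le\eta$. The second is nonnegative and vanishes for $y_i\le h_i$. This proves (H3), and Proposition 3.1 applies. $\square$

## 4. Penalty and Barrier Methods in Linear Programming

**4.1. Main Result.**

**Theorem 4.1.** Let $\theta$ be one of the four functions of Section 2.2. For every large $n$, there exists a system $Ax\le b$ with the following properties:

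(i) It has $O(n^3)$ variables and $O(n^3)$ inequalities. Each inequality involves at most three variables, and each coefficient is a rational number of $O(n^2)$ bits.

(ii) Its solution set is nonempty and bounded.

(iii) The function $\Phi(x)=\sum_j\theta(A_j^Tx-b_j)$ has a minimizer, and $(\Phi,0)$ is $n$-hard.

This $\Phi$ is the function (4) with $c=0$ and $\epsilon=1$. We draw two consequences before giving the proof.

**Corollary 4.1.** For the systems of Theorem 4.1, with starting point $0$, the following properties hold.

(i) For the exponential and logistic penalties, the (SDC) trajectory halves $|\nabla\Phi|$ in time $\log2$. Every gradient sequence that satisfies (2) and halves $|\nabla\Phi|$ has more than $2^n$ steps.

(ii) For the quadratic penalty and the inverse barrier, let
$$x^{j+1}=x^j-\lambda_j\nabla\Phi_{\epsilon_j}(x^j),$$
with arbitrary $\lambda_j\ge0$ and $\epsilon_j>0$. If (2) holds, in particular if $\Phi_{\epsilon_j}(x^{j+1})\le\Phi_{\epsilon_j}(x^j)$ for all $j$, then (3) holds for $k\le2^n$.

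**Proof.** (i) The solution set is nonempty and bounded, so $A$ has full column rank and $\nabla^2\Phi$ is positive definite. Since $\Phi$ is also smooth and bounded from below, (1) holds by Ref. 1, Theorem 3.1. The second assertion follows from (3).

(ii) We have $\Phi_\epsilon=\Phi/\epsilon$ for the quadratic penalty and $\Phi_\epsilon=\epsilon^2\Phi$ for the inverse barrier. So the iterates form a gradient sequence for $\Phi$. $\square$

**4.2. Construction.** We generate the wave by $m=2n$ successive doublings of frequency. Set

$$\delta=2^{-4n},\qquad\rho=\delta^6,\qquad w_l=\rho^l\ \ (1\le l\le m),\qquad w=\rho^{2m+1},\qquad D=2^{49n^2}.$$

Let $\beta$ be the power of two in $(1/(512n),\,1/(256n)]$, and let $\nu=\beta/(512n^2)$. Then (6) holds and $|I|=O(n^3)$.

The variables are $u=(t,z_1,\dots,z_m,y)$, with $z_l\in\mathbb R^2$ and $y\in\mathbb R^I$. The Euclidean variable is

$$x=(t,\sqrt{w_1}\,z_1,\dots,\sqrt{w_m}\,z_m,\sqrt w\,y).$$

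All these square roots are powers of two. We call

$$\partial_t,\qquad w_l^{-1}\nabla_{z_l},\qquad w^{-1}\partial_{y_i}$$

the *reduced derivatives*. A gradient step in $x$ subtracts from $u$ the stepsize times the vector of reduced derivatives.

The objective function has the form

$$\Psi=C(t)+\sum_{l=1}^mw_lG(z_l,z_{l-1})+\sum_{i\in I}\big[w\beta\,Q(y_i-\langle e_i,z_m\rangle)+W(y_i-h_i)\big],\tag{13}$$

where $z_0=z_0(t)$ is an affine function of the clock. The term $G$ makes $z_l$ follow $F(z_{l-1})$ for a doubling map $F$, and the signal is $s=z_m$. We specify the ingredients, together with reference curves $p_0,\dots,p_m$, in two cases. The logistic penalty will be obtained from the exponential one by perturbation.

*Case A: Quadratic Penalty.* Let $\sigma=2^{-5n}$, and define

$$C(t)=\frac{\theta(T-t)+\theta(t-T)}{T},\qquad Q(r)=\theta(r-\sigma t)+\theta(-r-\sigma t),\qquad W=K\theta.$$

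For $z,v\in\mathbb R^2$, let

$$G(z,v)=\sum_{a=1}^2\Big\{Q(z^{(a)}+1)+\frac2\delta\Big[\theta(v^{(a)}-\delta z^{(a)}-\sigma t)+\theta(-v^{(a)}-\delta z^{(a)}-\sigma t)\Big]\Big\},$$

where the superscript $(a)$ denotes a coordinate. At the level $l=1$, we omit the terms containing $-v^{(a)}$. They vanish anyway when $0\le t\le2^{n+1}$ and $|z|\le2$, because both coordinates of $z_0(t)$, defined below, are then at least $1/2$. The shift $\sigma t$ serves only to make the system feasible, and we suppress it in the notation for $Q$ and $G$. Finally, set

$$F(v)=(2|v^{(1)}|-1,\ 2|v^{(2)}|-1),$$

$$z_0(t)=(1-2^{-m}\nu t,\ 1-2^{-m}(\nu t+1)),$$

$$p_l(\tau)=\big(\Lambda(2^{l-m}\nu\tau),\ \Lambda(2^{l-m}(\nu\tau+1))\big).$$

*Case B: Exponential Penalty and Inverse Barrier.* For the exponential penalty, let

$$\varphi(r)=\theta(r),\qquad W(r)=\theta(K(r-\Delta/2)).$$

For the inverse barrier, let

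$$\varphi(r)=\theta(r-1),\qquad W(r)=w^2\theta(r-\Delta).$$

In both cases, $\varphi(0)=1$ and all Taylor coefficients of $\varphi$ at $0$ are positive. With $\gamma=D^{-2}$, define

$$Q(r)=\frac{\varphi(\gamma r)+\varphi(-\gamma r)-2}{2\varphi''(0)\gamma^2},\qquad C(t)=\frac{Q(T-t)}T,$$

$$P(r,\xi)=\frac{\varphi(\delta\xi-\delta^3r)+\varphi(-\delta\xi-\delta^3r)+2\varphi(\delta^3r)-4}{\varphi'''(0)\,\delta^5},$$

$$\begin{aligned}G(z,v)={}&Q(z^{(1)})+P(z^{(1)},v^{(1)})+P(-z^{(1)},v^{(2)})\\&+Q(z^{(2)})+\tfrac12P(z^{(2)},v^{(1)}+v^{(2)})+\tfrac12P(-z^{(2)},v^{(1)}-v^{(2)}).\end{aligned}$$

Let $F$ be complex squaring on $\mathbb R^2=\mathbb C$, and set

$$z_0(t)=(1,\ 2^{-m}\nu t),\qquad p_l(\tau)=\big(\cos(2^{l-m}\nu\tau),\ \sin(2^{l-m}\nu\tau)\big).$$

In each case, $\Psi$ is, up to an additive constant, a positive combination of $O(n^3)$ terms $\theta(\text{affine function of }u)$. Each term involves at most three variables. In particular, $\Psi$ is convex. The starting point $u^0$ is given by $t=0$, $z_l=p_l(0)$, and (7) with $p=p_m$. It is rational.

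**Lemma 4.1.** Put $\nu_l=2^{l-m+1}\nu$. In both cases, the following properties hold.

(i) The curve $p_m$ is a $\nu$-wave, each $p_l$ is $\nu_l$-Lipschitz, and $p_l=F\circ p_{l-1}$. Under (12), $|z_0(t)-p_0(\tau)|\le\nu_0$. If $|v-p_l(\tau)|\le d$, then
$$|F(v)-F(p_l(\tau))|\le2d+d^2.$$

(ii) The functions $G$, $Q$, $W$ are nonnegative, and $C(t)\ge(T-t)^2/(2T)$. The function $W$ is nondecreasing, with $W(r),W'(r)\le w\delta$ for $r\le0$ and $W(r)>2L$ for $r\ge\Delta$.

(iii) Let $0\le t\le2^{n+1}$. Then $C'(t)=-1+O(\delta)$, $Q(r)\ge(|r|-1)_+^2/2$ for all $r$, and $Q'(r)=r+O(\delta)$ for $|r|\le D$. If $|z|,|v|\le2$, with $v=z_0(t)$ at the first level, then
$$\nabla_zG=z-F(v)+O(\delta),\qquad\nabla_vG=O(\delta^{-5}).$$

(iv) $\Psi(u^0)=T/2+o(1)$ and $0\le\inf\Psi=o(1)$ as $n\to+\infty$.

**Proof.** (i) The curve $p_m$ is one of the waves (5), and the Lipschitz bounds are immediate. In Case A, we have $2|\Lambda(r)|-1=\Lambda(2r)$, the map $F$ is 2-Lipschitz, and $p_0=z_0$ on $[0,2^n]$. In Case B, we use $|v^2-p_l^2|=|v-p_l||v+p_l|$ and

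$$|p_0(\tau)-z_0(\tau)|\le(2^{-m}\nu\tau)^2/2\le2^{-m}\nu^2/2.$$

(ii) In Case B, $Q(r)\ge r^2/2$ by the positivity of the Taylor coefficients, and $P\ge0$ by the Jensen inequality. The properties of $W$ follow from its formulas, since $1/\Delta=O(n^3)$, $K/L=2^n$, and $w=2^{-96n^2-24n}$.

(iii) In Case A, $0\le\sigma t\le2\delta$. The claims follow from $\theta'(r)=r_+$, together with $r_+-(-r)_+=r$ and $r_++(-r)_+=|r|$.

In Case B, Taylor expansion gives $Q'(r)=r+O(\gamma^2|r|^3)$ for $|r|\le D$. For bounded $r$ and $\xi$, it gives

$$\partial_rP=-\frac{\varphi'(\delta\xi-\delta^3r)+\varphi'(-\delta\xi-\delta^3r)-2\varphi'(\delta^3r)}{\varphi'''(0)\,\delta^2}=-\xi^2+O(\delta)$$

and $\partial_\xi P=O(\delta^{-5})$. Substituting into $G$ proves the claims.

(iv) Consider $u^0$ and the point obtained from it by setting $t=T$. At both points, $|z_0|\le2+2\nu/\delta$ and the variables other than $t$ are $O(1)$. So every value of $G$ in (13) is $O(\delta^{-5})$, and the two sums in (13) are $O(\delta)$. It remains to note that $C(0)=T/2+o(1)$ and $C(T)=0$. $\square$

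The next lemma shows that each level has a negligible effect on the previous ones, even after a variable $y_i$ has been thrown as far as the safeguard allows.

**Lemma 4.2.** Suppose that $\Psi(u)\le2L$, $0\le t\le2^{n+1}$, and $|z_l|\le2$ for all $l$. Then $|y_i|\le D$ for all $i$, and

$$\partial_t\Psi=-1+O(\delta),\tag{14}$$

$$w_l^{-1}\nabla_{z_l}\Psi=z_l-F(z_{l-1})+O(\delta),\tag{15}$$

$$w^{-1}\partial_{y_i}\Psi=\beta(y_i-\langle e_i,z_m\rangle)+W'(y_i-h_i)/w+O(\delta).\tag{16}$$

**Proof.** Each term of (13) is nonnegative, hence at most $2L$. By Lemma 4.1(iii),

$$|y_i-\langle e_i,z_m\rangle|\le D_0:=1+2\sqrt{L/(w\beta)}=2^{48n^2+O(n)}.$$

Since $D_0+2\le D$, we obtain $|y_i|\le D$ and (16).

The term of level $l$ contributes $z_l-F(z_{l-1})+O(\delta)$ to the left side of (15). For $l<m$, the only other contribution comes from level $l+1$, and it is $O(\rho\delta^{-5})=O(\delta)$. For $l=m$, it comes from the terms $Q$ in the last sum. Since $w=\rho w_m^2$, this contribution is

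$$O(|I|D_0w/w_m)=O\big(|I|\sqrt{\rho L/\beta}\big)=O(\delta).$$

For (14), the first level contributes $O(\rho\delta^{-5})$ through $z_0(t)$. In Case A, the shift $\sigma t$ contributes in addition $O(\sigma(\rho/\delta+w|I|D_0))$. Both quantities are $O(\delta)$. $\square$

**4.3. Proof of Theorem 4.1.**

*Step 1: Rational data.* We produce a function $\tilde\Psi$ that equals $\sum_j\theta(A_j^Tx-b_j)$ up to a positive factor and an additive constant, and that has the following property:

(P) On $\{\Psi\le2L\}\cup\{\tilde\Psi\le2L\}$, the values of $\Psi$ and $\tilde\Psi$ differ by at most $\delta$, and so do their reduced derivatives.

*Quadratic Penalty.* Take $\tilde\Psi=\Psi$. Each weight in front of a term $\theta$ is a power of two, so it is a rational square or twice a rational square. Since $\omega^2\theta(r)=\theta(\omega r)$ for $\omega>0$, the weight is absorbed by scaling the row and repeating it if necessary.

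The point $t=T$, $z_l=0$, $y_i=-3$ satisfies all the resulting inequalities, because $\sigma T=2^n$ and both coordinates of $z_0(T)$ are at most $1$. The rows from $C$ force $t=T$, and the rows from $Q$ then bound $z$ and $y$. So the solution set is nonempty and bounded, and $\min\Psi=0$.

*Inverse Barrier.* Take $\tilde\Psi=\Psi$ again. The weights are rational, and they are absorbed by $\omega\theta(r)=\theta(r/\omega)$. The point $u^0$ is strictly feasible, since $\Psi(u^0)$ is finite. The rows from $C$ and $Q$ bound all the variables, so the barrier has a minimizer.

*Exponential and Logistic Penalties.* Start from the exponential version of (13). Moving the weights into the exponents, write

$$\Psi+\Gamma=\sum_j\exp a_j(u),\qquad0\le\Gamma\le2^{O(n^2)}.$$

Here, the $a_j$ are affine. Their linear parts are rational with $O(n^2)$ bits, and their constant terms have modulus at most $2^{O(n)}$.

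For an integer $B$, let $\tilde a_j$ be obtained by rounding the constant term of $a_j$ to a multiple of $2^{-B}$. Let $f(r)=\exp(B)\,\theta(r-B)$, and set

$$\tilde\Psi=\sum_jf(\tilde a_j(u))-\Gamma.$$

For the exponential penalty, $f=\exp$. For the logistic penalty,

$$|f(r)-\exp r|\le\exp(2r-B),\qquad|f'(r)-\exp r|\le\exp(2r-B),$$

and $\exp r\le2f(r)$ whenever $f(r)\le\exp B$.

Suppose that $\exp B\ge\Gamma+2L$. On the set in (P), we then have $\exp a_j\le6(\Gamma+2L)$ for all $j$. Hence the differences in (P) are at most $2^{O(n^2)-B}$, with a constant independent of $B$. A sufficiently large $B=O(n^2)$ gives (P), and it also gives $\tilde a_j(u^0)<B$ for all $j$.

The required system is $\tilde a_j(u)\le B$. It is feasible, and the rows from $C$ and $Q$ make its solution set bounded and $\tilde\Psi$ coercive.

In all cases, we pass from $u$ to $x$ and, at the end, translate the starting point to the origin. These operations preserve the sparsity of the rows and the bound $O(n^2)$ on the number of bits. This proves (i), (ii), and the existence of a minimizer. It remains to check the hypotheses of Proposition 3.1 for $\tilde\Psi$, with $p=p_m$ and $s=z_m$.

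*Step 2: Conditions (H1) and (H2).* By (P), the set $S=\{\tilde\Psi\le L\}$ is contained in $\{\Psi\le2L\}$. Hence (H2) follows from (P) and Lemma 4.1(ii). Moreover, the conclusions of Lemma 4.2 hold for $\tilde\Psi$ at every point of $S$ with $0\le t\le2^{n+1}$ and $|z_l|\le2$. Since $\delta=o(\eta)$, their error terms are at most $\eta/2$.

The bounds on the values in (H1) follow from (P) and Lemma 4.1(iv). At $u^0$, all reduced derivatives are $O(1)$ by (14)–(16). So the squared Euclidean norm of the gradient there is at most

$$(1+\eta)^2+O(\rho+w|I|)\le(1+2\eta)^2.$$

*Step 3: Condition (H3).* We prove (H3) by induction on the length of the short sequence, together with the following estimate at its last point:

$$|z_l-p_l(\tau)|\le3(l+1)\nu_l,\qquad l=0,\dots,m.\tag{17}$$

Estimate (17) holds at $u^0$. For $l=0$, it follows from Remark 3.1 and Lemma 4.1(i).

Let $l\ge1$, and consider a step of size $\lambda\in[0,1]$ from a point of a short sequence where (17) holds. At that point, all $|z_l|$ are at most $2$. By (15), the new value of $z_l$ is

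$$z_l^+=(1-\lambda)z_l+\lambda\big(F(z_{l-1})+\zeta\big),\qquad|\zeta|\le\eta\le\nu_l.$$

By (17) and Lemma 4.1(i),

$$|F(z_{l-1})-p_l(\tau)|\le3l\nu_l+(3l\nu_l/2)^2\le(3l+1)\nu_l,$$

where we used $9l^2\nu_l/4\le18n^2\nu\le1$. Since $p_l$ is $\nu_l$-Lipschitz, we deduce that

$$|z_l^+-p_l(\tau+\lambda)|\le(1-\lambda)\,3(l+1)\nu_l+\lambda(3l+2)\nu_l+\lambda\nu_l=3(l+1)\nu_l.$$

This proves (17) at the new point.

It remains to see that (17) implies (H3) at the same point. For $l=m$, it gives

$$|z_m-p_m(\tau)|\le6(2n+1)\nu\le16n\nu\le\nu/(16\beta).$$

It also gives $|z_l|\le2$ for all $l$, so Lemma 4.2 yields $y_i\ge-D$ and $|\partial_t\tilde\Psi+1|\le\eta$. Finally, by (16),

$$|r_i-W'(y_i-h_i)/w|\le\eta/2.$$

The term $W'/w$ is nonnegative, and it is at most $\delta$ when $y_i\le h_i$. Thus (H3) holds, and Proposition 3.1 completes the proof. $\square$

**4.4. Role of the Safeguard.** The next result shows that the instance for the quadratic penalty becomes easy if one large increase of the objective function is allowed.

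**Proposition 4.1.** For the quadratic penalty instance of Theorem 4.1, we have $\min\Phi=0$, and there exists a gradient sequence $x^0=0,\ x^1,\ x^2$ such that

$$\Phi(x^1)\le2^{15n}\Phi(x^0),\qquad\Phi(x^2)\le2^{-6n}\Phi(x^0).$$

**Proof.** We work with $\Psi$ in the variables $u$. Recall that $\min\Psi=0$ and $\Psi(u^0)\ge T/2$. Take

$$\lambda_0=T/|\partial_t\Psi(u^0)|\le2T.$$

After this step, $t=T$ and all the variables are $O(T)$.

At any point where all the variables are $O(T)$, the terms of (13) other than $C$ and $W$ have sum

$$O(\rho T^2/\delta+w|I|T^2)=o(1).$$

At such a point, the reduced derivatives are $O(T)$, apart from the wall forces $K(y_i-h_i)_+/w$. In particular,

$$\Psi(u^1)=O(K|I|T^2)\le2^{15n}T/2.$$

Now take $\lambda_1=w/K$. Up to errors $O(wT)$, this step replaces each $y_i$ by $\min\{y_i,h_i\}$ and leaves the other variables unchanged. So the terms $C$ and $W$ at $u^2$ also have sum $o(1)$. Hence $\Psi(u^2)\le1/2\le2^{-6n}\Psi(u^0)$. $\square$

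Thus, on one explicit system of linear inequalities, two unrestricted gradient steps achieve what no line search obeying (2) achieves in $2^n$ steps.

**Remark 4.1.** Three cases are not settled here.

(a) We prove no lower bound for gradient sequences that violate (2). By Proposition 4.1, such a bound for the quadratic penalty would need a different instance.

(b) For the exponential and logistic penalties, the weights in (13) are encoded in $b$ and change with $\epsilon$. Theorem 4.1 concerns the computation of one point of the optimal path, and it does not cover schemes that vary $\epsilon$ for these two penalties.

(c) The logarithmic barrier cannot absorb weights by scaling or shifting its rows, so the construction does not apply to it.

## References

1. Alvarez, F., and Cabot, A., *Steepest Descent with Curvature Dynamical System*, Journal of Optimization Theory and Applications, Vol. 120, pp. 247–273, 2004.
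2. Akaike, H., *On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method*, Annals of the Institute of Statistical Mathematics, Vol. 11, pp. 1–16, 1959.
3. de Klerk, E., Glineur, F., and Taylor, A. B., *On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions*, Optimization Letters, Vol. 11, pp. 1185–1199, 2017.
4. Goffin, J. L., *On the Non-Polynomiality of the Relaxation Method for Systems of Linear Inequalities*, Mathematical Programming, Vol. 22, pp. 93–103, 1982.
5. Telgen, J., *On Relaxation Methods for Systems of Linear Inequalities*, European Journal of Operational Research, Vol. 9, pp. 184–189, 1982.
6. Ma, J., and Chen, Y., *A Lower Bound for Stepsize-Based Acceleration of Gradient Descent*, arXiv:2608.10418, 2026.
7. Jeong, Y., and Hong, Y., *Silver Rate Is Sharp for Gradient Descent*, arXiv:2611.30100, 2026.
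8. Altschuler, J. M., and Parrilo, P. A., *Acceleration by Stepsize Hedging: Multi-Step Descent and the Silver Stepsize Schedule*, Journal of the ACM, Vol. 72, Article 12, 2025.
9. Divilkovskiy, M., *Adaptive Gradient Descent Breaks the Silver Rate*, arXiv:2612.38130, 2026.
10. Davis, D., Drusvyatskiy, D., and Jiang, L., *Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth*, arXiv:2409.19791, 2024.
11. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, 1983.
12. Klee, V., and Minty, G. J., *How Good Is the Simplex Algorithm?*, Inequalities III, Academic Press, New York, NY, pp. 159–175, 1972.
13. Jarre, F., *On Nesterov's Smooth Chebyshev–Rosenbrock Function*, Optimization Methods and Software, Vol. 28, pp. 478–484, 2013.
14. Tsai, C. E., Fatkhullin, I., Zhang, L., and He, N., *Lower Bounds for Anytime Acceleration of Gradient Descent*, arXiv:2607.02053, 2026.
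15. Grippo, L., Lampariello, F., and Lucidi, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
16. Zhang, H., and Hager, W. W., *A Nonmonotone Line Search Technique and Its Application to Unconstrained Optimization*, SIAM Journal on Optimization, Vol. 14, pp. 1043–1056, 2004.
17. Raydan, M., *The Barzilai and Borwein Gradient Method for the Large Scale Unconstrained Minimization Problem*, SIAM Journal on Optimization, Vol. 7, pp. 26–33, 1997.
18. Cominetti, R., and San Martín, J., *Asymptotic Analysis of the Exponential Penalty Trajectory in Linear Programming*, Mathematical Programming, Vol. 67, pp. 169–187, 1994.
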